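# Determinants and Triangle Counts from the Binary Subsequence Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsequence kernel $K(x,y)$ of Kontorovich, Cortes and Mohri counts the distinct common subsequences of two strings. For strings of length $n$, they compute it with a quadratic number of operations on integers of up to about $n$ bits. We study how far this can be improved. Our main construction shows that a fixed linear combination of sixteen values of $K$, over two letters, simulates parallel programs of integer additions.

It follows that evaluating a classifier with sixteen support strings is complete for GapL, the class of the determinant, and that finding its sign is complete for PL. The construction also gives two reductions for running time. An $O(n^{2-\epsilon})$ algorithm for the parity of $K$ would give an exponential saving, with randomization, for the satisfiability of general Boolean formulas. An $O(n^\gamma)$ algorithm for a requested bit of $K$, with $\gamma\ge1$, would count the triangles of any $N$-vertex graph described by a formula of size $\sigma\ge\log N$ in time $N^\gamma\sigma^{O(1)}$. Exact evaluation is therefore superquadratic unless such triangles can be counted in essentially quadratic time. In the other direction, we compute $K$ exactly in time $O(n^{(3+\omega)/2+\epsilon})$, where $\omega$ is the exponent of matrix multiplication.

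*Key words:* string kernels, common subsequences, piecewise-testable languages, bit complexity, conditional lower bounds.

## 1 Motivation

Kontorovich, Cortes and Mohri [12] proved that every piecewise-testable language is linearly separable when a string is represented by the set of its subsequences. Their learning method is usable because the associated kernel $K$ is rational [9]. Weighted automata algorithms then evaluate it with $O(|\Sigma||x||y|)$ arithmetic operations. Elzinga, Rahmann and Wang [11] gave a direct recurrence with $O(|x||y|)$ operations.

These bounds leave two questions. First, $K$ is a very special rational kernel: it has no weights, and it counts a set that is closed under deleting letters. Does this structure allow fewer operations, at least on two letters? Second, $K$ can be exponentially large, so the quadratic operation count only gives a cubic bound on bit operations. Can the exact value be found in truly quadratic time?

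Lower bounds are known for neighboring problems. Quadratic hardness of the longest common subsequence was derived from CNF satisfiability in [2,7], and from the satisfiability of formulas and branching programs in [3]. Abboud, Backurs and Vassilevska Williams [1] related context-free parsing to matrix multiplication by encoding triangles of cliques in a string. Datta et al. [10] showed that the determinant stays complete for GapL when its underlying graph is planar. We know of no corresponding result for $K$, and of no previous algorithm with bit complexity $O(n^{3-\epsilon})$.

The usual method for sequence comparison makes unintended alignments suboptimal. That does not suffice for an exact count, to which every common subsequence contributes. We instead make the unintended contributions cancel, using sixteen strings that differ only in a short prefix. What remains is a parallel computer whose registers hold arbitrarily large integers. This yields the following results.

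- The value of a classifier with sixteen binary support strings and fixed coefficients is GapL-complete, and its sign is PL-complete (Corollary 1).
- The parity of $K$, and the sign of such a classifier, cannot be found in time $O(n^{2-\epsilon})$ unless general formula satisfiability has a randomized algorithm with an exponential saving (Theorem 3).
- The time exponent of exact evaluation is at least that of counting triangles in graphs described by formulas (Theorem 4). It is at most $(3+\omega)/2$ (Theorem 5).

The time lower bounds are conditional, and the choice of starting problems matters. Refutations of the Exponential Time Hypothesis [15] and of the $k$-Clique Hypothesis have recently been announced; see [16] for an account. We use neither hypothesis, since our reductions start from arbitrary formulas. To our knowledge, no exponential saving is known for their satisfiability, and no exponent below $\omega$ is known for counting the triangles they describe. The superquadratic conclusion assumes that the latter exponent exceeds $2$, which in particular requires $\omega>2$. It concerns exact values and not approximations.

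Section 2 fixes the notation. Section 3 rewrites the kernel as a process on two tapes, and Section 4 implements addition in that process. Section 5 proves the simulation theorem. Section 6 derives the time lower bounds, and Section 7 gives the subcubic algorithm.

## 2 Preliminaries

We write $u\sqsubseteq x$ when $u$ is a subsequence of $x$, and $|x|_a$ for the number of occurrences of $a$ in $x$. The subsequence kernel is

$$K(x,y)=|\{u : u\sqsubseteq x \text{ and } u\sqsubseteq y\}|.$$

Until Section 7, the alphabet is $\{a,b\}$. Define coefficients $\alpha_r$ by the following table, with $\alpha_r=0$ for all other $r$.

| $r$ | 1 | 2 | 4 | 5 | 10 | 11 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_r$ | $-1$ | $2$ | $-2$ | $1$ | $1$ | $-2$ | $2$ | $-1$ |

All our reductions use the function

$$\Phi(x,y)=\sum_r \alpha_r\bigl(K(x,a^ry)+K(x,b^ry)\bigr). \tag{1}$$

For fixed $y$, the set $\{x:\Phi(x,y)>0\}$ is a language $L(S,\alpha)$ in the sense of [12, Section 5.3], with sixteen support strings.

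Let $\delta_d:\mathbb Z\to\mathbb Z$ be the indicator of $d$, and put $P=\delta_2-\delta_4-\delta_{11}+\delta_{13}$. Then $\alpha_r=2P(r)-P(r-1)-P(r+1)$. Since $2\min(s,r)-\min(s,r-1)-\min(s,r+1)=\delta_s(r)$, we have

$$\sum_r\alpha_r=0,\qquad \sum_r\alpha_r\min(s,r)=P(s). \tag{2}$$

Running times refer to a random access machine with words of logarithmic length, and $n$ bounds the lengths of the input strings. We denote by $\omega$ the exponent of matrix multiplication over $\mathbb Q$, which is the same as over $\mathbb C$ [8].

The class GapL consists of the differences of two functions that count accepting paths of nondeterministic logarithmic-space, polynomial-time machines. The integer determinant is complete for it. A language is in PL if and only if it is the set where some GapL function is positive [4].

An *arithmetic formula* has binary gates $+$ and $\times$. Its leaves are variables or the constants $0,\pm1$. A Boolean formula of size $\sigma$ can be rebalanced to depth $O(\log\sigma)$ in polynomial time [17]. It is therefore computed, on $0/1$ inputs, by an arithmetic formula of depth $O(\log \sigma)$.

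## 3 A Tape Representation of the Kernel

This section expresses $\Phi$ as the outcome of a sequence of additions between two tapes $A,B:\mathbb Z\to\mathbb Z$.

Let $x$ begin with $a$ and end with $b$, and split it into maximal runs of equal letters. Its $i$th *stop* $\xi_i$ is the number of occurrences of the letter of run $i$ in the first $i$ runs. Odd-numbered stops are *$a$-stops* and even-numbered stops are *$b$-stops*. Set $\xi_{-1}=\xi_0=0$, so that run $i$ has length $\xi_i-\xi_{i-2}$.

Conversely, an alternating list of positive $a$-stops and $b$-stops defines a string whenever the stops of each letter strictly increase. We let $y$ be another string beginning with $a$ and ending with $b$, with stops $\eta_j$.

Write $T_i=A$ for odd $i$ and $T_i=B$ for even $i$. For $i\equiv j\pmod 2$, the *update* of the pair $(\xi_i,\eta_j)$ is:

$$\text{read } T_i[\xi_i-\eta_j], \text{ and add it to } T_{i+1}[s-t] \text{ for every } s\in(\xi_{i-1},\xi_{i+1}],\ t\in(\eta_{j-1},\eta_{j+1}]. \tag{3}$$

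A cell receives one addition for each pair $(s,t)$ that addresses it. For fixed $i$, all updates read one tape and write the other, so they commute.

**Lemma 1 (Tape representation)** *Start with $A=B=P$. For $i=1,2,\ldots$ in order, perform the updates (3) for all $j\ge0$ of the same parity, omitting the last stop of each string. At the end,*

$$\Phi(x,y)=A[\,|x|_a-|y|_a\,]+B[\,|x|_b-|y|_b\,].$$

**Proof.** Let $w$ be one of the prefixes $a^r,b^r$ in (1). For $0\le s\le|x|_a$ and $0\le t\le|y|_a$, let $x'$ and $y'$ be the shortest prefixes of $x$ and $y$ with $s$ and $t$ occurrences of $a$. Let $F_a^w(s,t)$ count the distinct common subsequences of $x'$ and $wy'$ that end in $a$. Define $F_b^w$ in the same way.

Suppose that the $s$th $a$ of $x$ lies in run $i+1$, and the $t$th $a$ of $y$ in run $j+1$. Remove the final $a$ from a string counted by $F_a^w(s,t)$. What remains is empty, ends in $a$, or ends in $b$. Hence

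$$F_a^w(s,t)=1+F_a^w(s-1,t-1)+F_b^w(\xi_i,\eta_j).$$

On the boundary, $F_a^w(0,t)=0$. Also, $F_a^w(s,0)$ is $\min(s,r)$ for $w=a^r$ and $0$ for $w=b^r$. The symmetric statements hold for $F^w_b$, and

$$K(x,wy)=1+F_a^w(|x|_a,|y|_a)+F_b^w(|x|_b,|y|_b).$$

Let $F_a,F_b$ be the combinations of these functions with the coefficients of (1). By (2), the constant terms disappear, and both functions equal $P(s-t)$ when $s=0$ or $t=0$.

Now read $x$ one letter at a time. After $s$ occurrences of $a$, we maintain $A[s-t]=F_a(s,t)$ for $0\le t\le |y|_a$, and $A[d]=P(d)$ for $d\ge s$. We maintain the corresponding statement for $B$.

On reading the $s$th $a$, the recurrence requires adding $F_b(\xi_i,\eta_j)=B[\xi_i-\eta_j]$ to $A[s-t]$ for each $1\le t\le|y|_a$. Reading a $b$ is symmetric. Grouping these additions by runs gives (3). The first run of $x$ contributes nothing, since $P$ vanishes on nonpositive integers. □

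We next isolate three *moves*. Each has a source tape $S$ and a target tape $T$, which are $A$ and $B$ in either order.

- **Jump** $J(l,p,r;h)$, with $l<p<r$. Put $q=l+r-p$ and
$$\Lambda(d)=\max\bigl(0,\min(d-l,\ r-d,\ p-l,\ r-p)\bigr).$$
The move requires a source cell $S[f]=h$, together with $T[l]=T[p]=T[r]=0$ and $T[q]=-h\Lambda(q)$. It replaces $T$ by $T+h\Lambda$.

- **Creation** at $e$ from $[d,d']$, with $d<d'$. It requires
$$S[d]=h,\quad S[d']=-h,\quad S[d-1]=S[d'+1]=0,\quad T[e]=T[e\pm1]=0.$$
It adds $h$ to $T[e]$ and to all of $S[d],\ldots,S[d']$.

- **Erasure** at $e$ from $[d,d']$, with $d<d'$. It requires
$$S[d]=2h,\quad S[d']=S[d-1]=S[d'+1]=0,\quad T[e]=-h,\quad T[e\pm1]=0.$$
It sets $T[e]$ to zero and subtracts $h$ from all of $S[d],\ldots,S[d']$.

We associate two lists of consecutive stops with each move. The second column says which tape each stop reads, and thus determines its letter.

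| Move | Tapes read | Stops of $x$ | Stops of $y$ |
|---|---|---|---|
| Jump | $T,S,T$ | $p,\ f,\ r$ | $0,\ 0,\ p-l$ |
| Creation | $T,S,T,S$ | $e,\ d,\ e+1,\ d'+1$ | $0,\ 0,\ 1,\ 1$ |
| Erasure | $S,T,S,T$ | $d',\ e,\ d'+1,\ e+1$ | $0,\ 0,\ d'-d+1,\ 1$ |

These lists do not depend on $h$. Translating all stops of one letter in one list merely translates the addresses on that letter's tape.

**Lemma 2 (Moves)** *If the requirements of a move hold, the updates between its two lists perform the move. Every pair involving the first or last stop of either list reads zero. In particular, the effect does not depend on the neighboring stops.*

**Proof.** We follow the stops of $x$ in order.

For a jump, the first stop reads $T[p]=T[l]=0$. The second reads $S[f]=h$ and adds it to $T[s-t]$ for $p<s\le r$ and $0<t\le p-l$. Exactly $\Lambda(d)$ of these pairs have difference $d$. The third stop reads $T[r]$ and $T[q]$, both now zero.

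For a creation, the first stop reads $T[e]=T[e-1]=0$. The second adds $S[d]=h$ to $T[e]$, and also reads $S[d-1]=0$. The third reads $T[e+1]=0$, and adds $T[e]=h$ to $S[d],\ldots,S[d']$. The fourth reads $S[d'+1]=S[d']=0$.

For an erasure, the first stop reads $S[d']=S[d-1]=0$. The second adds $T[e]=-h$ to $S[d],\ldots,S[d']$, and also reads $T[e-1]=0$. The third reads $S[d'+1]=0$, and adds $S[d]=h$ to $T[e]$. The fourth reads $T[e+1]=T[e]=0$. □

## 4 Registers and Addition

Each move needs a cell that cancels exactly the amount being added, so no single move adds two unrelated numbers cleanly. This section builds such an addition from a fixed number of moves.

We keep the tapes equal by performing each move twice, first with source $B$ and then with source $A$. We call the two moves a *step*. The first move preserves the requirements of the second provided that $f\notin[l,r]$ for a jump, and $e\notin[d-1,d'+1]$ otherwise. All steps below satisfy these conditions, so we can speak of a single tape.

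Cell contents will be integer linear forms in indeterminates. All requirements are linear equalities, so a valid sequence of steps stays valid under every integer substitution. A transformation is *reversible* if some sequence of steps undoes it.

**Lemma 3 (Reversal)** *Suppose that a cell outside the intervals involved holds $-h$. Then a jump with amount $h$ is reversible. A creation of $h$ at $e$ from $[d,d']$ is reversible if at least one of the cells $e\pm2$ is zero and lies outside $[d,d']$.*

**Proof.** The jump $J(l,q,r;-h)$ has the same function $\Lambda$ as $J(l,p,r;h)$ and undoes it.

After a creation, suppose that $e+2$ is the available cell. The jump $J(e-1,e+1,e+2;-h)$ clears $e$ and puts $-h$ at $e+1$. An erasure at $e+1$ from $[d,d']$ then restores the original tape. If the available cell is $e-2$, use $J(e-2,e-1,e+1;-h)$ and erase at $e-1$. □

We will use the following two jumps in both directions. The display shows cells $-1,\ldots,4$, and cells $-2$ and $5$ are zero.

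$$
\begin{aligned}
(g+h,\ 2h,\ h,\ 0,\ 0,\ 0)
&\xrightarrow{J(-2,2,4;-h)}(g,\ 0,\ -h,\ -2h,\ -h,\ 0)\\
&\xrightarrow{\ J(0,4,5;h)\ }(g,\ 0,\ 0,\ -h,\ 0,\ h).
\end{aligned}\tag{4}
$$

On the displayed cells, the two functions $\Lambda$ are $(1,2,2,2,1,0)$ and $(0,0,1,1,1,1)$.

A *zone* is an interval of 120 cells, numbered from $0$. It is a *register for $h$* if its content is $hP$. A register thus contains the *slot* $(h,0,-h)$ starting at cell 2, and the slot $(-h,0,h)$ starting at cell 11. An empty zone is a register for zero.

A zone is *sparse* if its first two and last two cells are zero, no two nonzero cells are adjacent, and no five consecutive cells contain three nonzero ones. Registers are sparse.

**Lemma 4 (Writing a pair)** *Given a register for $h$, one can reversibly write $h$ into two zero cells $e_1\ne e_2$ of another zone, provided that the resulting zone is sparse. Nothing else changes. The same holds for writing $-h$.*

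**Proof.** Number the cells of the register so that the slot $(h,0,-h)$ occupies $0,1,2$. We work in cells $-2,\ldots,6$. The other slot lies outside this interval and supplies $\pm h$ for the jumps.

Create $h$ at $e_1$ from $[0,2]$. The slot becomes $(2h,h,0)$, which is the start of (4) with $g=-h$. Apply (4), followed by $J(-2,0,1;h)$. Cells $-1,\ldots,4$ now hold

$$(0,\ h,\ 0,\ -h,\ 0,\ h).$$

The slot is restored, with an extra $h$ in cell 4.

Create $h$ at $e_2$ from $[0,2]$. Cells $0,\ldots,4$ become $(2h,h,0,0,h)$. This is exactly what a creation at cell 4 would produce from the original register. Undo that creation by Lemma 3, using the zero in cell 6.

Sparsity gives the zeros needed to perform and reverse the creations at $e_1$ and $e_2$. Every stage is therefore reversible. To write $-h$, exchange the roles of the slots. □

Two applications of Lemma 4 reversibly copy a register into an empty zone. The next proof combines this with Bennett's device of computing a value, copying it, and undoing the computation [6].

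**Lemma 5 (Addition)** *There is an absolute constant $\nu$ with the following property. Given registers for $u$ and $v$ and three empty zones, a sequence of $\nu$ moves, independent of $u$ and $v$, turns the first register into a register for $u+v$ and restores the other four zones. Each move involves only one zone on each tape. The same holds for $u-v$.*

**Proof.** Put $w=u+v$. We first write a register for $w$ into an empty zone, reversibly, using the other two empty zones as temporary space.

Divide one temporary zone into six windows of twenty cells, each numbered $-3,\ldots,16$. Write the pattern

$$u\delta_{-1}-v\delta_2+v\delta_4-v\delta_8+v\delta_{10}-u\delta_{13}$$

into three windows, and its negative into the other three. The resulting zone is sparse, and each of $u,-u,v,-v$ occurs in it an even number of times. Lemma 4 therefore writes it reversibly.

In a window with the displayed pattern, apply (4) backwards with $g=u$ and $h=v$. The register for $v$ supplies the source cells. The right half of the pattern is the negative of the left half reflected by $d\mapsto12-d$. Jumps are preserved by reflection and negation, so the right half can be treated in the same way. The window becomes

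$$w\delta_{-1}+2v\delta_0+v\delta_1-v\delta_{11}-2v\delta_{12}-w\delta_{13}.$$

Its interval $[-1,13]$ now meets the requirements for creating $w$. Likewise, the negative windows become able to create $-w$.

Use two windows of each sign to create the four cells of a register for $w$ in the second temporary zone. The two unused windows contain $\pm w$, so these creations are reversible. Copy the new register into the destination zone, and then undo everything that preceded the copy. Both temporary zones are empty again, and the whole transformation is reversible.

The input registers were used only through Lemma 4 and as sources for jumps. They provide both signs, so the construction also writes $u-v$, with the same number of moves.

To add in place, proceed as follows.

1. Write $w=u+v$ into the third empty zone.
2. Clear the register for $u$ by reversing the construction that would write $w-v$ there.
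3. Copy $w$ into the cleared register.
4. Clear the third zone by reversing a copy.

For subtraction, replace $v$ by $-v$ throughout. □

## 5 Simulation of Array Programs

In (3), each stop of $x$ meets all stops of $y$ of the same letter. This allows many additions to run in parallel.

### 5.1 Definitions

An *array program* has arrays $R_1,\ldots,R_c:\mathbb Z\to\mathbb Z$. Initially $R_1[0]=1$ and all other entries are zero. The program runs for $\rho$ rounds, each going through the same list of $L$ instructions of the form

$$R_p[k+\varepsilon]\leftarrow R_p[k+\varepsilon]\pm R_q[k+\varepsilon'],\qquad p\ne q,\quad \varepsilon,\varepsilon'\in\{0,1\}. \tag{5}$$

Put $\kappa=2\nu L$. Instruction $\ell$ has two *masks*, which are sets of integers $X_\ell\subseteq[1,\rho]$ and $Y_\ell\subseteq[-\kappa\rho,2\kappa\rho]$, given as bit strings. In round $i$, it is executed simultaneously at all $k$ such that

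$$i\in X_\ell\quad\text{and}\quad \kappa i-k\in Y_\ell. \tag{6}$$

Nonzero entries always have indices in $[-L\rho,L\rho]$. The *output* is the final value of a designated entry in that range.

### 5.2 Main Result

**Theorem 1 (Simulation)** *From an array program one can construct binary strings $x,y$ of length $O(c\rho L^2)$ such that $\Phi(x,y)$ is its output. The construction can be done in logarithmic space, and also in time within polylogarithmic factors of the length bound.*

**Proof.** Set

$$V=\nu L,\qquad D=120(c+3),\qquad U=3D,\qquad M=5(V+1)U.$$

*Cluster $k$* of a tape is the interval $kM+[0,D)$. It consists of $c+3$ zones: registers for $R_1[k],\ldots,R_c[k]$, followed by three empty zones. The tapes $A=B=P$ thus represent the initial state of the program.

Expand each instruction by Lemma 5, using the empty zones of cluster $k$. Number the resulting moves $\mu=1,\ldots,V$, and let $\ell(\mu)$ be the instruction containing move $\mu$. When executed at $k$, move $\mu$ involves cluster $k+\varepsilon_{\mu,a}$ of $A$ and cluster $k+\varepsilon_{\mu,b}$ of $B$, with both offsets in $\{0,1\}$. Measure its addresses from the starts of these clusters. Its stops in Lemma 2 then lie in $[0,D)$.

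*Blocks.* Add $5\mu U$ to every stop in both lists of move $\mu$, and call these stops *active*. Then add padding stops as follows.

- If the lists begin with a $b$-stop, prepend an $a$-stop equal to $(5\mu-1)U$ for $x$ and $(5\mu-2)U$ for $y$.
- If they end with an $a$-stop, append a $b$-stop equal to $(5\mu+1)U$ for $x$ and $(5\mu+2)U$ for $y$.

The results are the *$x$-block* and *$y$-block* of $\mu$. Each begins with an $a$-stop, ends with a $b$-stop, and lies in $[0,M)$.

*The strings.* For each $\mu$ and $i\in X_{\ell(\mu)}$, put a copy of the $x$-block of $\mu$ in $x$. Translate its stops of letter $\lambda\in\{a,b\}$ by

$$(\kappa\rho+\kappa i+2\mu+\varepsilon_{\mu,\lambda})M.$$

Order these copies by $(i,\mu)$. Since $\kappa=2V$, the quantity $\kappa i+2\mu$ grows by at least 2 from one copy to the next. The stops of each letter therefore increase.

For each $\mu$ and $j\in Y_{\ell(\mu)}$, put a copy of the $y$-block of $\mu$ in $y$, translated by

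$$(\kappa\rho+j+2\mu)M.$$

Order these copies by their translations, breaking ties by $\mu$. Again the stops of each letter increase.

Append one larger $a$-stop to each string, congruent modulo $M$ to $U$ in $x$ and to $2U$ in $y$. Finish each string with a larger $b$-stop. Choose these last stops so that $|x|_b-|y|_b$ is the address of cell 2 of the output register. All stops can be taken to be $O(\kappa\rho M)=O(c\rho L^2)$. They are given by explicit arithmetic expressions, which proves the space and time bounds.

*Correctness.* We show by induction on the updates that the tapes stay zero outside the clusters and that the prescribed moves are performed.

Every stop used for reading in Lemma 1 is congruent modulo $M$ to $\theta U+d$, with $0\le\theta\le5V+2$ and $0\le d<D$. Call $\theta$ its *code*. The codes in $x$ are $1$, $5\mu$ and $5\mu\pm1$. The codes in $y$ are $0$ (for $\eta_0$), $2$, $5\mu$ and $5\mu\pm2$.

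If two stops have different codes, their difference modulo $M$ lies in $(2D,M-2D)$. Their update reads a cell outside the clusters and has no effect. Equal codes occur only for active stops of blocks with the same $\mu$.

Consider the copy of an $x$-block indexed by $(i,\mu)$ and the copy of a $y$-block indexed by $(j,\mu)$. Put $k=\kappa i-j$. Their translations differ by $(k+\varepsilon_{\mu,a})M$ on $A$ and by $(k+\varepsilon_{\mu,b})M$ on $B$. By Lemma 2, their updates perform move $\mu$ at $k$ and write nowhere else, provided that its requirements hold. Different values of $j$ involve different clusters on each tape, so these simultaneous moves do not interfere.

All moves of an instruction are thus performed in order, at exactly the indices (6). At index $k$, they use zone $p$ of cluster $k+\varepsilon$, zone $q$ of cluster $k+\varepsilon'$, and the three spare zones of cluster $k$. These sets of zones are disjoint for different $k$, because $p\neq q$. Lemma 5 therefore guarantees every requirement and shows that the instruction is executed correctly.

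At the end, the address $|x|_a-|y|_a\equiv-U\pmod M$ lies outside the clusters. The cell $B[\,|x|_b-|y|_b\,]$ holds the output. Lemma 1 completes the proof. □

**Corollary 1** *The function $\Phi$ is GapL-complete, and deciding whether $\Phi(x,y)>0$ is PL-complete, under logarithmic-space many-one reductions. In particular, from an integer matrix $Z$ one can compute in logarithmic space binary strings with $\Phi(x,y)=\det Z$.*

**Proof.** A machine can guess a string letter by letter while following its leftmost embeddings in two given strings. This takes logarithmic space and gives one accepting path per common subsequence. Hence $K$ and $\Phi$ are in GapL.

Conversely, consider a GapL function. By using time-stamped configurations, its value is the number of paths from vertex $1$ to a vertex $t_+$, minus the number to a vertex $t_-$, in a topologically numbered acyclic graph constructible in logarithmic space.

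Take one array per vertex, one output array, a single round, and full masks. For the edges $(q,p)$ in order of increasing $q$, add $R_q[k]$ to $R_p[k]$. Then $R_p[0]$ counts the paths from $1$ to $p$. Two more instructions form the required difference, and Theorem 1 applies. The statement for PL follows from its characterization in Section 2. □

## 6 Lower Bounds on Running Time

This section uses the parallelism of Theorem 1 to multiply by an $N\times N$ matrix with strings of length close to $N$.

A *weighted instruction* has the form

$$R_p[k+\varepsilon]\leftarrow R_p[k+\varepsilon]+g(i,k)\,R_q[k+\varepsilon']$$

and is executed at every $k$ in every round $i$. Here $g$ is an arithmetic formula in the bits of $i$ and of $k\bmod 2^m$. The next lemma adapts the three-register construction of Ben-Or and Cleve [5] to our masks.

**Lemma 6 (Weights)** *In a program with at least three arrays, each weighted instruction of depth $d$ can be replaced by $2^{O(d)}m^{O(1)}$ masked instructions (5).*

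**Proof.** Put $j=\kappa i-k$. Each bit of $k\bmod 2^m$ has a formula of depth $O(\log m)$ in the bits of $\kappa i\bmod 2^m$ and $j\bmod 2^m$. After substitution, $g$ has depth $d+O(\log m)$, and each variable depends only on $i$ or only on $j$. Adding or subtracting a register multiplied by such a variable is one masked instruction. Constants are handled by full or empty masks.

Choose a third array $R_r$. The triples $R_p[k+\varepsilon],R_q[k+\varepsilon'],R_r[k]$ are disjoint for different $k$. We proceed by induction on the formula, for both signs and for every ordering $Z_1,Z_2,Z_3$ of a triple. A sum is handled by concatenation. For a product, the sequence

$$Z_3\mathrel{+}=g_2Z_2,\qquad Z_1\mathrel{+}=g_1Z_3,\qquad Z_3\mathrel{-}=g_2Z_2,\qquad Z_1\mathrel{-}=g_1Z_3$$

adds $g_1g_2Z_2$ to $Z_1$ and restores $Z_3$. The total length is at most $4^{d+O(\log m)}$. The list of instructions does not depend on $\kappa$, so we can fix it first and define the masks afterwards.

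Restricting $j$ to $[-\kappa\rho,2\kappa\rho]$ suppresses only entire executions at indices $|k|>\kappa\rho$. All entries involved in those executions are zero. □

From now on $N=2^m$ with $m\geq2$. A matrix $H\in\{0,1\}^{N\times N}$, indexed from $0$, is *described* by a Boolean formula if the formula computes $H(t,s)$ from the $2m$ bits of $t$ and $s$. We let $\sigma\ge m$ bound the size of that formula.

**Theorem 2 (Matrix powers)** *Let $H$ be described by a formula of size at most $\sigma$. Let $r\in\{1,3\}$ and $z=2^G$, with $G$ an integer in $[0,3m+2]$. In time $N\sigma^{O(1)}$ one can construct binary strings $x,y$ of length $N\sigma^{O(1)}$ such that*

$$\Phi(x,y)=\sum_{s,t=0}^{N-1}(H^r)(t,s)\,z^{N-1-t+s}. \tag{7}$$

**Proof.** We use arrays $u_0,\ldots,u_r$ and a scratch array $w$, starting from $u_0[0]=1$. There are $r+2$ phases of $2N$ rounds each. Within a phase, the rounds are numbered $d=1,\ldots,2N$.

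A *sweep* of an array $u$ from position $o$ is the following phase. In each round $d<N$, and only at $k=o+d-1$, execute

$$w[k]\mathrel{+}=u[k],\qquad u[k+1]\mathrel{+}=z\,w[k],\qquad w[k]\mathrel{-}=u[k].$$

For $0\le t<N$, this replaces $u[o+t]$ by $\sum_{s=0}^t z^{t-s}u[o+s]$. The first phase sweeps $u_0$ from $0$, which gives $u_0[s]=z^s$ for $0\le s<N$.

Next comes one phase for each $e=1,\ldots,r$. Each of its rounds first shifts $u=u_{e-1}$ one place to the right by

$$w[k+1]\mathrel{+}=u[k],\qquad u[k]\mathrel{-}=w[k+1],\qquad u[k]\mathrel{+}=w[k],\qquad w[k]\mathrel{-}=u[k].$$

It then executes

$$u_e[k]\mathrel{+}=H(t,N+t-d)\,u_{e-1}[k],\qquad t=k-eN,$$

where $H$ is zero outside its range. The entry originally at $(e-1)N+s$ reaches $eN+t$ in round $d=N+t-s$. The phase therefore multiplies the stored vector by $H$ and places the result in $u_e$, starting at position $eN$.

The last phase sweeps $u_r$ from $rN$. It leaves the right side of (7) in $u_r[rN+N-1]$.

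To obtain a single instruction list, concatenate the lists of all phases and multiply each weight by the indicator of its phase. Nonzero entries stay in $[0,8N)$, so the weights may be computed from $k\bmod 8N$. Each weight involves $H$, the constant $z$, and a bounded number of additions and comparisons of $O(m)$-bit integers. Writing $z$ as a balanced product of $G$ factors $1+1$, all weights have depth $O(\log\sigma)$. Lemma 6 and Theorem 1 now apply with $c=O(1)$, $\rho=O(N)$ and $L=\sigma^{O(1)}$. □

**Theorem 3 (Residues and signs)** *Fix $\gamma\ge1$ and an integer $q\ge2$. Suppose that, for binary strings, either $K(x,y)\bmod q$ or the truth of $\Phi(x,y)>0$ can be computed in time $O(n^\gamma)$. Then satisfiability of Boolean formulas with $v$ variables and size $\sigma\geq v$ can be decided in randomized time $2^{\gamma v/2}\sigma^{O(1)}$.*

**Proof.** Make $v$ even and at least four by adding variables forced to be true. Splitting the variables in half gives a matrix $H$ with $N=2^{v/2}$. With $r=z=1$, the value (7) is the number of satisfying assignments. This proves the claim for signs.

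For residues, we use the theorem of Valiant and Vazirani [18]. Adding a random number of random parity constraints leaves a satisfiable formula with exactly one solution with probability $\Omega(1/v)$. The constraints have formulas of polynomial size. Sixteen evaluations of $K\bmod q$ give the number of solutions modulo $q$, and $O(v)$ trials suffice. □

Suppose that there is no $\epsilon>0$ for which formula satisfiability is decidable in randomized time $2^{(1-\epsilon)v}\sigma^{O(1)}$. Then the algorithm of [12], run modulo 2, has the optimal exponent already on two letters.

**Theorem 4 (Exact values)** *Fix $\gamma\ge1$. Suppose that, given binary strings $x,y$ and a position $j$, the $j$th bit of $K(x,y)$ can be computed in time $O(n^\gamma)$. Then the triangles of an $N$-vertex simple graph described by a formula of size at most $\sigma$, with $\sigma\ge\log_2N$, can be counted in time $N^\gamma\sigma^{O(1)}$.*

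**Proof.** Apply Theorem 2 to the adjacency matrix, with $r=3$ and $z=4N^3$, so that $G=3m+2$. Collect the terms of (7) as $\Phi=\sum_e c_ez^e$. Each $c_e$ is a sum of at most $N$ entries of $H^3$, so $0\le c_e\le N^3=z/4$. The middle coefficient is

$$c_{N-1}=\operatorname{tr}H^3,$$

which is six times the number of triangles. As in Kronecker substitution, it is a digit of $\Phi$ in base $z$. More precisely,

$$\Phi/z^{N-1}=I+\theta,\qquad I\in\mathbb Z,\qquad I\equiv c_{N-1}\pmod z,\qquad 0\le\theta\le\tfrac13.$$

It remains to recover this digit from a few bits. Let $Q=z^{N-1}/256$, which is an integer power of two. Obtain $\Phi'$ from (1) by replacing each kernel value $K$ with $\lfloor K/Q\rfloor$. The sixteen coefficients have total absolute value 24, so

$$|\Phi'/256-I|\le\tfrac13+\tfrac{24}{256}<\tfrac12 .$$

Thus $I\bmod z$ is determined by $\Phi'\bmod 256z$. That residue is determined by $G+8$ consecutive bits of each of the sixteen kernel values. Hence $O(m)$ calls to the assumed algorithm suffice. □

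## 7 Subcubic Kernel Computation

By Theorem 4, any exact algorithm with exponent below 3 also counts triangles with exponent below 3. This suggests using fast matrix multiplication. We combine it with a tiling of the dynamic programming table, an idea familiar from the work of Masek and Paterson [13] on edit distance.

**Theorem 5** *For every $\epsilon>0$, and over any alphabet whose letters fit in a machine word, $K(x,y)$ can be computed exactly in time $O(n^{(3+\omega)/2+\epsilon})$.*

**Proof.** Pad the two strings, each with its own new letter, so that both have length $n=\beta^2$ for a power of two $\beta$. This preserves $K$ and increases $n$ by at most a factor of four.

We use a local form of the counting recurrence of [11]. Let $F(p,q)=K(x[1{:}p],y[1{:}q])$ and $\Delta(p,q)=F(p,q)-F(p-1,q)$. Let $E(p,q)$ count the common subsequences of these prefixes that end in $y[q]$. The subsequences counted by $\Delta(p,q)$ all end in $x[p]$, and so

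$$
(\Delta(p,q),E(p,q))=
\begin{cases}
\bigl(\Delta(p,q-1),\ E(p-1,q)\bigr) & \text{if } x[p]\ne y[q],\\
\bigl(F(p-1,q-1)-E(p-1,q),\ F(p-1,q-1)\bigr) & \text{if } x[p]=y[q].
\end{cases}
$$

On the two axes, set $(F,\Delta,E)=(1,0,0)$. The triple at each other point is a linear function, with bounded integer coefficients, of the triples at its three preceding neighbors.

A square tile of side $t$ therefore has a *transfer matrix*, which maps the triples on its two incoming sides to those on its two outgoing sides. This matrix has order $O(t)$. Its entries have $O(t)$ bits, since every chain of dependencies in the tile has length at most $2t$.

Two such matrices can be multiplied in time $O(t^{\omega+1+\epsilon})$. To do so, use a recursive bilinear algorithm over $\mathbb Q$ with denominators cleared, together with fast integer arithmetic. The recursion adds only $O(\log t)$ bits to the entries.

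The transfer matrix of a tile is obtained from those of its four quarters by a bounded number of products. Its cost satisfies

$$C(t)\le4C(t/2)+O(t^{\omega+1+\epsilon}),$$

and so $C(t)=O(t^{\omega+1+\epsilon})$.

Divide the table into $n$ tiles of side $\beta$ and process them row by row. The input of a tile is a vector of $O(\beta)$ integers between $0$ and $2^n$. Split each integer into $\beta+1$ digits in base $2^\beta$. The vector becomes an $O(\beta)\times O(\beta)$ matrix with $\beta$-bit entries. One matrix product, followed by propagation of carries, gives the output of the tile.

The total time is $O(n\beta^{\omega+1+\epsilon})$, which is within the stated bound. □

The recently announced bound $\omega\le9/4$ [14] gives the exponent $21/8+\epsilon$.

## 8 Conclusion

Sixteen support strings over two letters let the subsequence kernel carry out general programs of integer additions. Evaluating the resulting classifiers is as hard as computing determinants. Unless formula satisfiability admits an exponential saving, the quadratic exponent of [12] is optimal for residues. For exact values, the exponent lies between that of counting triangles in graphs described by formulas and $(3+\omega)/2$.

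We have not closed this last gap, and it would be interesting to know whether time $n^{\omega+o(1)}$ suffices. For the sign of a classifier, our conditional lower bound is only quadratic. Whether the sign can always be found faster than the exact value remains open.
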